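\documentclass[12pt,a4paper]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[theorem]{Remark}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\eps}{\varepsilon}
\newcommand{\s}{\sigma}
\newcommand{\La}{\Lambda}
\newcommand{\vt}{\vartheta}

\begin{document}

\title[Dynamics of the exponential Hopfield model]{On the dynamical phase transition of the exponential Hopfield model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary: 82C32, 60K35; Secondary: 60G70, 68T07}
\keywords{Associative memory, Hopfield model, basins of attraction, random energy model, competing particles}

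\begin{abstract}
In \cite{DHLUV} Demircigil, Heusel, L\"owe, Upgang and Vermet showed that a Hopfield model with exponential interaction stores exponentially many patterns and repairs errors in one step. We follow the asynchronous dynamics of this model to its end and prove that it has a sharp transition. With interaction $e^{\lambda x}$ and $e^{\alpha N}$ patterns, the critical load is $\alpha_c=2\lambda\tanh 2\lambda-\log\cosh 2\lambda$. Below $\alpha_c$ almost every input is carried to a stored pattern, which is a nearest one up to a bounded number of bits. This holds even at loads where a fraction $N^{-C}$ of all configurations are spurious fixed points. Above $\alpha_c$ almost every input gets stuck after a logarithmic number of flips. We also determine the capacity of the full dynamics under random errors up to a constant factor. Above an explicit error rate, it is the sphere-packing bound.
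\end{abstract}

\maketitle

\section{Introduction}

An associative memory is a dynamical system designed to carry an input to one of a list of stored patterns. In Hopfield's model \cite{Hop}, inputs and patterns are configurations of $N$ neurons with values $\pm1$. Throughout, the patterns $\xi^1,\dots,\xi^M$ are independent and uniform on $\{-1,+1\}^N$. The original model stores of order $N/\log N$ such patterns exactly \cite{MPRV}, and of order $N$ with small errors \cite{New}. Krotov and Hopfield \cite{KH} proposed the more general asynchronous rule
\begin{equation}\label{rule}
T_i(\s)=\sgn\sum_{\mu=1}^M\Bigl(F\bigl(\xi_i^\mu+\sum_{j\ne i}\xi_j^\mu\s_j\bigr)-F\bigl(-\xi_i^\mu+\sum_{j\ne i}\xi_j^\mu\s_j\bigr)\Bigr),
\end{equation}
and Demircigil et al.\ found that an exponential $F$ gives an exponential capacity. Write $d$ for the Hamming distance, $\mathcal S(\s,k)$ for the sphere of radius $k$ around $\s$, and $I(x)=\frac12((1+x)\log(1+x)+(1-x)\log(1-x))$.

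\begin{theorem}[\cite{DHLUV}]\label{old}
Let $F(x)=e^x$, $\varrho\in[0,1/2)$ and $M=e^{\alpha N}+1$ with $0<\alpha<I(1-2\varrho)/2$. Choose $\tilde\xi^\mu$ uniformly from $\mathcal S(\xi^\mu,\varrho N)$. With probability tending to one, $T_i(\tilde\xi^\mu)=\xi_i^\mu$ for all $i$ and $\mu$.
\end{theorem}

This model became widely known through its relation to the attention mechanism \cite{Ram}. Gayrard \cite[Lemma 1.8]{Gay} proved that for $F(x)=e^{\lambda x}$ a given pattern is stable if $\alpha<2\lambda-\log\cosh2\lambda$. Albanese et al.\ \cite{AABS} obtained the same exponent from a Gaussian signal-to-noise analysis of one update. For continuous neurons, Lucibello and M\'ezard \cite{LM} computed the one-step basins of attraction by means of the random energy model, and conjectured that further steps do not enlarge them. Much earlier, Chou \cite{Chou} and Chiueh and Goodman \cite{CG} had obtained the sphere-packing exponent $I(1-2\varrho)$ for related memories with suitably chosen parameters.

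These capacity results concern inputs at which one pattern dominates the crosstalk from the start. They do not say what the network does with any other input, and for that one has to follow a trajectory. For polynomial interactions this has been done by dynamical mean-field theory \cite{Clark,MTSKC}. For exponential models the problem is left open in \cite{LM} and \cite{Clark}. We solve it for the sequential dynamics of the binary model.

Fix $\lambda>0$ and $F(x)=e^{\lambda x}$, and put
\[
\La=e^{2\lambda},\qquad Z(\s)=\sum_{\mu=1}^M\La^{-d(\s,\xi^\mu)} .
\]
Up to a positive factor, $-Z$ is the energy of the model. Let $\s^i$ be $\s$ with neuron $i$ flipped, and let $\nabla_if(\s)=f(\s^i)-f(\s)$. Rule \eqref{rule} flips neuron $i$ exactly when $\nabla_iZ(\s)>0$, if we agree that a tie leaves the neuron unchanged. A \emph{sweep} updates the neurons $1,\dots,N$ one after the other. Repeated sweeps lead from $\s$ to a fixed point, which we call $\omega(\s)$. A fixed point is \emph{spurious} if it is not a pattern. We assume
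\[
N^{-1}\log M\to\alpha\in(0,\log2)
\]
and define
\[
\varrho_c=\frac1{1+e^{4\lambda}},\qquad \alpha_c=I(1-2\varrho_c)=2\lambda\tanh2\lambda-\log\cosh2\lambda .
\]
For $\lambda=1$ these are $\varrho_c\approx0.018$ and $\alpha_c\approx0.603$.

Our first result gives the trade-off between capacity and error correction for the full dynamics, up to a constant factor in $M$.

\begin{theorem}\label{cap}
Let $k/N\to\varrho\in(0,1/2)$ with $\varrho\ne\varrho_c$, let $\tilde\xi^1$ be uniform on $\mathcal S(\xi^1,k)$, and put
\[
M_*=\begin{cases}2^N\big/\binom Nk&\text{if }\varrho>\varrho_c,\\[1mm] e^{2\lambda(N-2k)}\big/(\cosh2\lambda)^N&\text{if }\varrho<\varrho_c.\end{cases}
\]
\begin{enumerate}
\item There is $C=C(\lambda,\varrho)$ such that for large $N$, with probability at least $1-CM/M_*$, one sweep carries $\tilde\xi^1$ to $\xi^1$ and $\xi^1$ is a fixed point.
\item If $M/M_*\to\infty$, then $\P(\omega(\tilde\xi^1)=\xi^1)\to0$.
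\end{enumerate}
\end{theorem}

For $\varrho>\varrho_c$, the number $M_*$ is the sphere-packing bound. So with $F(x)=e^x$ and at least $2\%$ errors, no retrieval procedure of any kind can handle more than a constant times as many patterns.

The central result describes the fate of an input that has not been prepared near any pattern.

\begin{theorem}\label{main}
Let the input $\s$ be independent of the patterns.
\begin{enumerate}
\item If $\alpha<\alpha_c$, then with probability tending to one $\omega(\s)$ is a stored pattern and is reached within two sweeps. Moreover, the random variables
\[
d(\s,\omega(\s))-\min_\mu d(\s,\xi^\mu)
\]
are tight as $N\to\infty$.
\item If $\alpha>\alpha_c$, then with probability tending to one $\omega(\s)$ is spurious. The total number of flips, divided by $\log N$, converges in probability to $\cosh2\lambda/(\cosh2\lambda-1)$.
\end{enumerate}
In particular, the fraction of the cube covered by the basins of attraction of the patterns tends in probability to $1$ for $\alpha<\alpha_c$, and to $0$ for $\alpha>\alpha_c$.
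\end{theorem}

In part (1) the nearest pattern is at a distance of order $N$, so the dynamics travels a long way without being trapped. This cannot be explained by a lack of traps.

\begin{proposition}\label{traps}
If $I(\tanh\lambda)<\alpha<\alpha_c$, there is $C$ such that, with probability tending to one, the model has at least $2^N/N^C$ spurious fixed points.
\end{proposition}

For $\lambda=1$ this range is approximately $0.328<\alpha<0.603$.

\begin{rem}
For fixed $\s$, the sum $Z(\s)$ is the partition function of a random energy model. Its largest terms cease to dominate at $\alpha=I(\tanh\lambda)$, but they govern its fluctuations up to $\alpha_c=I(\tanh2\lambda)$. This second threshold is known from the work of Bovier, Kurkova and L\"owe \cite{BKL}; see also \cite{BBM}. It is invisible in the free energy. Theorem \ref{main} shows that it decides the outcome of the dynamics.

Above $\alpha_c$ we compare the dynamics with an ascent on a correlated Gaussian landscape. As $\lambda\to\infty$, the constant in part (2) tends to $1$, the value for adaptive walks on independent landscapes \cite{MP,FL}. Below $\alpha_c$ the patterns near the input form an infinite system of competing particles. If every flip were accepted, this would be a stationary system of the kind studied in \cite{RA}, in which the leader keeps changing. The main work is to show that the acceptance rule makes one particle win forever.
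\end{rem}

\begin{rem}
Theorem \ref{main} also describes how retrieval fails in Theorem \ref{cap}(2). For $\alpha<\alpha_c$ the network returns a wrong stored pattern, and for $\alpha>\alpha_c$ it returns the input almost unchanged. For $\varrho<\varrho_c$ this is Proposition \ref{freeze} below. For $\varrho>\varrho_c$, the law of the unordered patterns given the input $\s$ has density $\#\{\mu:d(\s,\xi^\mu)=k\}\,M_*/M$ with respect to their law in Theorem \ref{main}, and this density tends to $1$ in $L^2$.

We do not treat the critical cases $\alpha=\alpha_c$ in Theorem \ref{main} and $\varrho=\varrho_c$ in Theorem \ref{cap}, nor parallel updating.
\end{rem}

The next section contains the proofs, in the order of the statements.

\section{Proofs}

By symmetry we take the input to be $\one=(1,\dots,1)$. In the setting of Theorem \ref{cap}, $\xi^1$ is then uniform on $\mathcal S(\one,k)$, and the other patterns are uniform and independent of it. The letters $c,C$ denote positive constants that may depend on $\lambda,\alpha,\varrho$ and may change from line to line. We use the standard inequalities for product measures (Harris, Bernstein, Efron--Stein, logarithmic Sobolev), for which see \cite{BLM}. We also use Hoeffding's comparison \cite[Theorem 4]{Hoe}: the mean of a convex function of a sum sampled without replacement is at most its mean under sampling with replacement.

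Let $D$ be binomial with parameters $N$ and $1/2$, and let $\beta(j)=\P(D=j)$. Comparing consecutive terms gives
\begin{equation}\label{logc}
\beta(k+n)\le\beta(k)\Bigl(\frac{N-k}k\Bigr)^n,\qquad n\in\Z .
\end{equation}
Note also that $\E\La^{-bD}=(e^{-b\lambda}\cosh b\lambda)^N$.

We first show that a pattern which the dynamics has followed for some time is followed to the end.

\begin{lemma}\label{track}
In the setting of Theorem \ref{cap}, fix $0\le t_0\le t_1$. Let $\mathcal F$ be the event that the first sweep sets neuron $t$ to $\xi^1_t$ for all $t_0<t\le t_1$. Let $\mathcal G$ be the event that it does so for all $t_0<t\le N$, that the second sweep ends in $\xi^1$, and that $\xi^1$ is a fixed point. For large $N$,
\[
\P(\mathcal F\setminus\mathcal G)\le C(t_0)\,e^{-ct_1}\,M/M_* ,
\]
with constants that do not depend on $\alpha$.
\end{lemma}

\begin{proof}
Put $u=\min(\La^2,(N-k)/k)$, which is bounded away from $1$. For all $j\in\Z$,
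\[
\E\min\bigl(1,\La^{2(k-j-D)}\bigr)\le Cu^{-j}/M_* .
\]
For $\varrho<\varrho_c$ this follows by dropping the minimum. For $\varrho>\varrho_c$, \eqref{logc} bounds the left side by $\beta(k)u^{-j}\sum_{n\in\Z}u^n\min(1,\La^{-2n})$, and the series is bounded because $\lim u\in(1,\La^2)$.

Let $Z'$ be the part of $Z$ coming from $\mu\ge2$. For fixed $\tau$ and $i$, the increment $\nabla_iZ'(\tau)$ is a sum of independent symmetric terms of modulus at most $\La^{1-d(\tau,\xi^\mu)}$. Independent symmetric variables $V_\mu$ satisfy $\P(|\sum V_\mu|\ge1)\le\sum\E\min(1,V_\mu^2)$, by truncation and Chebyshev's inequality. Hence
\begin{equation}\label{noise}
\P\bigl(|\nabla_iZ'(\tau)|\ge(1-\La^{-1})\La^{-(k-j)}\bigr)\le Cu^{-j}M/M_* .
\end{equation}
If $d(\tau,\xi^1)\le k-j$ and this event does not occur, the update at $\tau$ sets neuron $i$ to $\xi_i^1$.

Condition on $\xi^1$ and let $J_t=\#\{i\le t:\xi_i^1=-1\}$. On $\mathcal F\setminus\mathcal G$ there are two possibilities. The first is that for some $t\ge t_1$, neuron $t+1$ is set wrongly at one of the $2^{t_0}$ configurations
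\[
(s_1,\dots,s_{t_0},\xi^1_{t_0+1},\dots,\xi^1_t,1,\dots,1).
\]
These are within distance $k+t_0-J_t$ of $\xi^1$. The second is that some neuron is set wrongly at a configuration within distance $t_0$ of $\xi^1$. By \eqref{noise},
\[
\P(\mathcal F\setminus\mathcal G)\le C(t_0)\frac M{M_*}\Bigl(\sum_{t=t_1}^{N-1}\E u^{-J_t}+N^{t_0+1}u^{-k}\Bigr).
\]
Hoeffding's comparison gives $\E u^{-J_t}\le e^{-ct}$, which proves the lemma.
\end{proof}

The converse in Theorem \ref{cap} requires the Gaussian phase. Put
\[
\vt=\frac1{\cosh2\lambda},\qquad \vt'=\sqrt{1-\vt^2},\qquad \kappa=\frac{1-\vt}{\vt'}=\frac{\vt'}{1+\vt},
\]
and let $g$ be the centered Gaussian field on the cube with covariance $\vt^{d(\tau,\tau')}$. If $\tau_i=1$, the \emph{innovation}
\[
z_i(\tau)=\bigl(g(\tau^i)-\vt g(\tau)\bigr)/\vt'
\]
is standard normal. It is uncorrelated with, and so independent of, the restriction of $g$ to $\{\tau':\tau'_i=1\}$. We have $\nabla_ig(\tau)=\vt'(z_i(\tau)-\kappa g(\tau))$.

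Run one sweep from $\one$ with $g$ in place of $Z$, and let $\gamma_0,\dots,\gamma_K$ be the distinct states visited. A \emph{continuation of length $\ell$} is a nearest-neighbor path $\gamma_K,\dots,\gamma_{K+\ell}$ such that $\gamma_0,\dots,\gamma_{K+\ell}$ are distinct and $g$ decreases by at most $1/\log N$ in each step.

\begin{lemma}\label{gauss}\leavevmode
\begin{enumerate}
\item[(a)] $K/\log N\to1/(1-\vt)$ in probability.
\item[(b)] With probability at least $1-C\delta$, for every $l$, all increments that the sweep examines at $\gamma_l$ have modulus greater than $\delta(l+1)^{-3}$.
\item[(c)] $\lim_{\ell\to\infty}\limsup_{N\to\infty}\P(\text{there is a continuation of length }\ell)=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The innovations examined during the sweep are i.i.d.\ and independent of $g(\one)$. Extend them to an infinite sequence. Write $g_l=g(\gamma_l)$ and $h_l=H(\kappa g_l)$, where $H(y)=-\log\P(z>y)$ for a standard normal $z$. The function $H$ is increasing and convex, and $H'(y)\sim y$ as $y\to\infty$.

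The number of examinations at $\gamma_l$ is geometric with mean $e^{h_l}$. The accepted innovation $z$ satisfies $H(z)=h_l+E_l$, with i.i.d.\ standard exponential $E_l$, and $\kappa g_{l+1}=\vt\kappa g_l+(1-\vt)z$. Thus $h_{l+1}-h_l=f(h_l,E_l)$, where $f$ is continuous and increasing in its second argument, and
\[
0<f(h,E)\le(1-\vt)E,\qquad \lim_{h\to\infty}f(h,E)=(1-\vt)E .
\]
In particular $\inf_{h\ge h_0}f(h,1)>0$, so $h_l\to\infty$. The law of large numbers for martingales gives $h_l/l\to1-\vt$ almost surely. By Borel--Cantelli the time spent at $\gamma_l$ is $e^{(1-\vt)l+o(l)}$. This proves (a), and also $g_K/\sqrt{\log N}\to\sqrt2/\kappa$.

Given $h_0$, the expected number of $l$ with $h_l$ in a unit interval is at most $C(h_0)$. So the expected time spent at states with $h_l\le h$ is at most $C(h_0)e^h$. By Markov's inequality, $Ne^{-h_K}$ is tight. We need this in (c).

(b) Put $y=\kappa g_l$. Given $g_l$, the probability that an innovation examined at $\gamma_l$ lies within $\eps$ of $y$ is at most
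\[
\min\bigl(1,\P(|z-y|\le\eps)/\P(z>y)\bigr)\le C\eps(1+y_+).
\]
Since $\E h_l\le C+l$, we have $\E y_+\le C(l+1)$. Take $\eps=\delta(l+1)^{-3}/\vt'$ and sum over $l$.

(c) Condition on the set $J$ of flipped neurons and on $g_0,\dots,g_K$. At the cost of a probability that is small for large $A$, we may assume
\[
g_0\ge-A,\quad Ne^{-h_K}\le A,\quad K\le A\log N,\quad A^{-1}\le g_K/\sqrt{\log N}\le A .
\]
Beyond the values $g_0,\dots,g_K$, the conditioning imposes one constraint $z_i(\gamma_{l(i)})\le\kappa g_{l(i)}$ for each $i\notin J$, where $l(i)=|J\cap[1,i)|$. These constraints are independent, and each has probability at least $\P(z\le-\kappa A)$. Fix distinct $i_1,\dots,i_m\notin J$. The constraints for all other $i$ are independent of $g$ on the subcube spanned by $J\cup\{i_1,\dots,i_m\}$. For an event concerning this subcube, we may therefore drop all constraints at the price of a factor $C(A)^m$.

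After they are dropped, the innovations along the path from $\gamma_K$ that flips $i_1,\dots,i_m$ are i.i.d.\ standard normal. With $y_j=g_K(g_{K+j}-g_K)$, the $j$-th of them equals
\[
\kappa g_K+(y_j-\vt y_{j-1})/(\vt'g_K).
\]
The normal density satisfies $\varphi(s+t)\le\varphi(s)e^{-st}$, and $\varphi(\kappa g_K)/g_K\le Ce^{-h_K}\le CA/N$. Call a continuation \emph{fresh} if it flips distinct neurons outside $J$. Summing over at most $N^m$ choices, the expected number of fresh continuations of length $m$ is at most
\[
C(A)^m\int\prod_{j=1}^m\ind\{y_j\ge y_{j-1}-\eps_N\}\,e^{-(y_j-\vt y_{j-1})/(1+\vt)}\,dy_1\cdots dy_m ,
\]
where $y_0=0$ and $\eps_N=g_K/\log N\to0$. Shift $y_j$ by $j\eps_N$. The domain becomes $0\le y_1\le\dots\le y_m$, and the integrand is at most $(1+o(1))\exp(-\kappa^2\sum y_j)$. The expected number is thus at most $(1+o(1))C(A)^m/m!$.

Any other continuation of length $\ell$ starts with a fresh one of length $m<\ell$, ending at $\gamma_n$ with $n=K+m$, and then undoes the $l$-th flip for some $l<n$. The new point is at distance $n-j+1$ from $\gamma_j$ if $j\ge l$, and at distance $n-j-1$ if $j<l$. A comparison of covariances shows that, given $g_0,\dots,g_n$, the value of $g$ there is normal with variance at most $1$ and mean
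\[
\vt g_n+\vt^{n-l}(g_{l-1}-\vt g_l)\le g_n-(1-\vt)^2g_n+o(1).
\]
Here we used $g_{l-1}\le g_l+o(1)$ and $g_l\le g_n+o(1)$. Since $g_n\ge g_K-o(1)$, this step is allowed with probability at most $N^{-c(A)}$. There are $O(\log N)$ choices of $l$, so these continuations contribute $o(1)$. The conditional probability in (c) is therefore at most $C(A)^\ell/\ell!+o(1)$. Let $N$, $\ell$ and $A$ tend to infinity, in this order.
\end{proof}

\begin{proposition}\label{freeze}
Let $\alpha>\alpha_c$. Suppose either that all patterns are uniform, or that we are in the setting of Theorem \ref{cap} with $\varrho<\varrho_c$ and $M/M_*\to\infty$. Then the total number of flips made from $\one$, divided by $\log N$, tends to $1/(1-\vt)$ in probability.
\end{proposition}

\begin{proof}
Let $Z'$ be the part of $Z$ coming from the $M'\in\{M,M-1\}$ uniform patterns, and let $v^2=M'\,\E\La^{-2D}$. Consider the vectors $U=(\nabla_iZ'(\tau)/v)$ and $V=(\nabla_ig(\tau))$, indexed by all $i$ and all $\tau$ with $d(\one,\tau)\le\log^2N$. Their dimension is $n=e^{O(\log^3N)}$. For uniform $\xi$,
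\[
\E\La^{-d(\tau,\xi)-d(\tau',\xi)}=\vt^{d(\tau,\tau')}\,\E\La^{-2D}.
\]
So $U$ and $V$ are centered with the same covariance. Write them as sums of $M'$ i.i.d.\ vectors $U_\mu$ and $V_\mu$. For $0<\eta\le1$ we have $\sum_\mu\E\|U_\mu\|_\infty^{2+\eta}\le e^{N\chi(\eta)+o(N)}$, where
\[
\chi(\eta)=\log\cosh((2+\eta)\lambda)-(1+\eta/2)\log\cosh2\lambda-\eta\alpha/2 .
\]
Now $\chi(0)=0$ and $\chi'(0)=(\alpha_c-\alpha)/2<0$, so this sum is exponentially small for small $\eta$. The same sum for the $V_\mu$ is at most $CnM'^{-\eta/2}$.

Put $\eps=e^{-\sqrt N}$. For any closed set, convolution with a product kernel gives a function $f$ with values in $[0,1]$ that equals $1$ on the set, vanishes outside its $\eps$-neighborhood in the maximum norm, and has second and third partial derivatives bounded by $C\eps^{-3}$. Lindeberg's replacement of the summands one by one gives, for large $N$,
\[
|\E f(U)-\E f(V)|\le Cn^3\eps^{-3}\sum_\mu\E\bigl(\|U_\mu\|_\infty^{2+\eta}+\|V_\mu\|_\infty^{2+\eta}\bigr)\le\eps .
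\]
So the Prokhorov distance between the two laws is at most $\eps$. By Strassen's theorem \cite{Str}, we can couple $Z'$ and $g$ so that $\P(\|U-V\|_\infty>\eps)\le\eps$.

In the second case of the proposition, take $\xi^1$ independent of this coupling and put $Z_1(\tau)=\La^{-d(\tau,\xi^1)}/v$. Then $Z_1(\one)^2=M_*/M'\to0$. Given $g$, the ratio $Z_1(\gamma_l)/Z_1(\one)$ is a product of $l$ factors drawn without replacement from $k$ copies of $\La$ and $N-k$ copies of $\La^{-1}$. Since $\varrho<1/2$, Hoeffding's comparison bounds a small positive moment of this ratio by $e^{-cl}$. Hence $\max_{l\le K}e^{c'l}Z_1(\gamma_l)\to0$ in probability for some $c'>0$. One flip changes $Z_1$ by a factor $\La^{\pm1}$.

In both cases we conclude the following for fixed $\delta$ and $\ell$, with probability tending to one. The difference $|\nabla_iZ/v-\nabla_ig|$ is less than $\delta(l+1)^{-3}$ at $\gamma_l$ for all $l\le K$, and less than $1/\log N$ within distance $\ell$ of $\gamma_K$. By Lemma \ref{gauss}(b), the first sweeps for $Z$ and for $g$ coincide with probability tending to one. If the network makes $\ell$ further flips, they form a continuation, because $Z$ strictly increases along its path. Lemma \ref{gauss}(c) shows that the number of further flips is tight, and Lemma \ref{gauss}(a) completes the proof.
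\end{proof}

\begin{proof}[Proof of Theorem \ref{cap}]
Part (1) is Lemma \ref{track} with $t_0=t_1=0$.

For part (2), first let $\varrho<\varrho_c$. Then $\alpha\ge2\lambda(1-2\varrho)-\log\cosh2\lambda>\alpha_c$. By Proposition \ref{freeze} the network makes only $O(\log N)$ flips, so it cannot reach $\xi^1$.

Now let $\varrho>\varrho_c$. Distinct patterns have disjoint basins. By exchangeability,
\[
\E\bigl[\,|\omega^{-1}(\xi^1)|\,;\ \xi^1\ne\xi^\mu\text{ for all }\mu\ge2\bigr]\le2^N/M .
\]
Therefore $\P(\omega(\tilde\xi^1)=\xi^1)\le M_*/M+M2^{-N}\to0$.
\end{proof}

We turn to the central result. From now on $\alpha<\alpha_c$, except in the first paragraph of the proof of Theorem \ref{main}. Define $q\in(\varrho_c,1/2)$ and $a\in(0,2)$ by
\[
I(1-2q)=\alpha,\qquad (1-q)/q=\La^a .
\]
Let $X$ equal $\La$ with probability $q$ and $\La^{-1}$ otherwise. This is the factor by which one flip changes the contribution to $Z$ of a pattern at distance $qN$. Put $r_b=\E X^b$ and $r=r_1$. The map $b\mapsto r_b$ is strictly convex and $r_0=r_a=1$. Hence $r-1$ has the sign of $1-a$, and
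\[
1<r_2<\La^2 .
\]
Also, $r_b^{1/b}$ is strictly increasing in $b>0$.

We now define the particle system that will describe the beginning of the first sweep. A \emph{state} is a pair $(w,x)$. Here $w=(w_\mu)_{\mu\ge1}$ is a sequence of positive weights that lies in $\ell^b$ for all $b>a$, and $x$ is a real threshold. We require
\begin{equation}\label{state}
x=(1-r)\|w\|_1\ \text{ if }a<1,\qquad x<0\ \text{ if }a=1,\qquad \|w\|_1=\infty\ \text{ if }a>1 .
\end{equation}
In a \emph{trial} we draw independent copies $X_\mu$ of $X$ and form
\[
Y=\sum_\mu w_\mu(X_\mu-r).
\]
If $Y>x$, the trial is \emph{accepted} and the state jumps to
\[
w'=(w_\mu X_\mu)_\mu,\qquad x'=rx+(1-r)Y .
\]
Otherwise the state is unchanged. Jumps preserve \eqref{state}, and \eqref{state} implies $p:=\P(Y>x)>0$. The variable $Y$ has no atoms, by L\'evy's theorem: a convergent sum of independent variables has none if the product of their largest atoms is zero. We say that \emph{capture} occurs if there is a $\mu$ such that, from some time on, a trial is accepted if and only if $X_\mu=\La$.

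Write $\P^*=\P(\,\cdot\mid Y>x)$ and $\|w\|=\|w\|_2$. Acceptance can be arbitrarily unlikely, so we need estimates under $\P^*$ that do not deteriorate as $p\to0$. Parts (b) and (c) below adapt the truncation argument for local tail bounds in \cite{BKS,DL}.

\begin{lemma}\label{cond}
Let $w\in\ell^2$ be positive and let $x$ be any number with $p>0$. In (b) and (c) assume also $p<1$.
\begin{enumerate}
\item[(a)] $\P(Y>0)\ge c$ and $\P(Y<0)\ge c$.
\item[(b)] $\E^*(Y-x)^2\le C\|w\|^2/\log(1/p)$.
\item[(c)] For $\delta>0$,
\[
\P^*\bigl(Y\le x+(\La-\La^{-1})\|w\|_\infty+\delta\bigr)\ge\Bigl(1+\frac{C\|w\|^2}{\delta^2(1-p)}\Bigr)^{-1}.
\]
\item[(d)] For every $\delta>0$ there is $\eps>0$ such that $\min(p,\|w\|_\infty/\|w\|)\le\eps$ implies
\[
\P^*\bigl(\|w'\|^2\ge(r_2-\delta)\|w\|^2\bigr)\ge1-\delta .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from $\E Y=0$ and $\E Y^4\le C(\E Y^2)^2$.

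Let $\partial_\mu f$ be the change in $f$ when $X_\mu$ is raised from $\La^{-1}$ to $\La$. It does not depend on $X_\mu$. The Efron--Stein and logarithmic Sobolev inequalities therefore give
\[
\operatorname{Var}f+\operatorname{Ent}f^2\le C\sum_\mu\E\bigl[(\partial_\mu f)^2;X_\mu=\La\bigr].
\]
They extend to infinite products by conditioning on finitely many coordinates.

For $f=(Y-x)_+$ we have $|\partial_\mu f|\le\La w_\mu$, and on $\{X_\mu=\La\}$ this difference vanishes unless $Y>x$. So $\operatorname{Ent}f^2\le C\|w\|^2p$. Since $f$ is supported on an event of probability $p$, Jensen's inequality gives $\operatorname{Ent}f^2\ge\E f^2\,\log(1/p)$. This proves (b).

For (c) take $f=\min((Y-x)_+,\delta)$, and let $p_0$ be the probability that $x<Y\le x+(\La-\La^{-1})\|w\|_\infty+\delta$. The same reasoning gives
\[
\delta^2(1-p)\,\P(Y\ge x+\delta)\le\operatorname{Var}f\le C\|w\|^2p_0 .
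\]
Now use $p\le p_0+\P(Y\ge x+\delta)$.

For (d), call $\mu$ small if $w_\mu\le\eta\|w\|$. The event $\sum_{\mu\text{ small}}w_\mu^2(X_\mu^2-r_2)<-\delta\|w\|^2$ is decreasing, while acceptance is increasing. By the inequalities of Harris and Chebyshev, its $\P^*$-probability is at most $C\eta^2/\delta^2$. Choose $\eta$ to make this at most $\delta/2$. If $\|w\|_\infty\le\eta\|w\|$ we are done. Otherwise at most $\eta^{-2}$ indices are not small. For each of them, raising $X_\mu$ and using (b) gives
\[
\P^*(X_\mu=\La^{-1})\le\frac{1-q}q\,\P^*\bigl(Y-x>(\La-\La^{-1})w_\mu\bigr)\le\frac C{\eta^2\log(1/p)} .
\]
For small $p$, all these indices have $X_\mu^2=\La^2>r_2$ with $\P^*$-probability at least $1-\delta/2$.
\end{proof}

\begin{proposition}\label{capture}
Let the initial weights form a Poisson process with $c_0\La^{an}$ expected points at $\La^{-n}$, $n\in\Z$, where $c_0>0$. Let the initial threshold be a function of the weights that satisfies \eqref{state}. Then capture occurs almost surely.
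\end{proposition}

\begin{proof}
Let $\pi(w,x)$ be the probability of capture from $(w,x)$, and let $(w^j,x_j)$ be the state after $j$ jumps. By L\'evy's zero-one law, $\pi(w^j,x_j)$ converges to the indicator of capture. So it suffices to show that $\limsup_j\pi(w^j,x_j)>0$ almost surely. Steps 1 and 2 bound $\pi$ from below when the largest weight is comparable to $\|w\|+|x|$. Steps 3 and 4 show that such states recur.

Label a state so that $w_1\ge w_2$ are its two largest weights, and put
\[
\hat w=(w_\mu)_{\mu\ge2},\qquad \hat x=x-(1-r)w_1,\qquad \hat Y=\sum_{\mu\ge2}w_\mu(X_\mu-r).
\]
Keeping the labels during a trial, we have
\begin{equation}\label{split}
Y-x=w_1(X_1-1)+\hat Y-\hat x,\qquad \hat x'=r\hat x+(1-r)\hat Y .
\end{equation}
Let $R=\|\hat w\|/w_1$ and $Q=|\hat x|/w_1$.

\smallskip
\emph{Step 1. There is $\delta_0>0$ such that $\pi\ge1/2$ whenever $R+Q\le\delta_0$.}

Normalize so that $w_1=1$. Consider the process that accepts a trial if and only if $X_1=\La$. Its decisions are independent of the $X_\mu$ with $\mu\ge2$. After $j$ jumps we have $w_1=\La^j$ and $\E\|\hat w\|^2\le r_2^j\delta_0^2$. By \eqref{split} and $r\le\sqrt{r_2}$, the $L^2$-norm of $\hat Y-\hat x$ in a trial at this stage is at most $C(j+1)r_2^{j/2}\delta_0$. The true rule can decide differently only if $|\hat Y-\hat x|\ge(1-\La^{-1})\La^j$. Each stage has $1/q$ trials on average. So the two rules ever disagree with probability at most
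\[
C\delta_0^2\sum_{j\ge0}(j+1)^2(r_2/\La^2)^j ,
\]
which is at most $1/2$ for small $\delta_0$.

\smallskip
\emph{Step 2. For every $L$, $\pi$ is bounded away from zero on $\{R+Q\le L\}$.}

We claim that there is $\zeta<1$ with the following property. If $R\le L$, then with $\P^*$-probability at least $c(L)$ we have $X_1=\La$ and one of
\begin{align*}
\text{(I)}\quad&R'\le\zeta R\ \text{ and }\ Q'\le\zeta Q+CR,\\
\text{(II)}\quad&Q\ge c\ \text{ and }\ Q'\le\zeta Q .
\end{align*}
Along a sequence of such jumps, $w_1$ stays the largest weight, $R$ does not increase, and $Q$ stays bounded in terms of $L$. So the number of consecutive jumps of type (II) is bounded, and $R$ and $Q$ decay geometrically. After a number of jumps that depends only on $L$, Step 1 applies. It remains to prove the claim.

Given $X_1=\La$, acceptance means $\hat Y>y:=\hat x-(\La-1)w_1$.

Suppose first that $y\le-(r-\La^{-1})w_2$. Consider the event that $X_1=\La$, $X_2=\La^{-1}$, and
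\[
0<\sum_{\mu\ge3}w_\mu(X_\mu-r)\le C\|\hat w\|,\qquad \sum_{\mu\ge3}w_\mu^2(X_\mu^2-r_2)\le Cw_2\|\hat w\| .
\]
For large $C$ it has probability at least $c$, by Lemma \ref{cond}(a) and Chebyshev's inequality. It implies acceptance, so its $\P^*$-probability is also at least $c$. On this event
\[
\La^2\|\hat w\|^2-\|\hat w'\|^2\ge\max\bigl\{(\La^2-\La^{-2})w_2^2,\ (\La^2-r_2)\|\hat w\|^2-Cw_2\|\hat w\|\bigr\},
\]
and the right side is at least $c\|\hat w\|^2$. Also $Q'\le(r/\La)Q+CR$ by \eqref{split}. This is (I).

Suppose next that $y>-(r-\La^{-1})w_2$, that is,
\[
\hat x>(\La-1)w_1-(r-\La^{-1})w_2 .
\]
Since $\La+\La^{-1}>2$ and $w_1\ge w_2$, the right side exceeds both $(1-r)w_1$ and $(1-r)w_2$. For $a\le1$, \eqref{state} gives $\hat x\le(1-r)w_2$. So we must have $a>1$, and $Q>1-r>0$.

By Harris' inequality, $\P^*(X_1=\La)\ge q$. Taking $X_2=\La^{-1}$ and applying Lemma \ref{cond}(a) to the weights with $\mu\ge3$, we get $\P(\hat Y\le y)\ge c$. Fix $\delta>0$ with $2-\La^{-1}+\delta<\La$. Apply Lemma \ref{cond}(c) to $(\hat w,y)$. Given acceptance and $X_1=\La$, with probability at least $c(L)$,
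\[
y<\hat Y\le y+(\La-\La^{-1}+\delta)w_1 .
\]
Insert this into \eqref{split} and use $(1-r)w_1<\hat x$. We obtain
\[
(2-\La)\hat x\le\hat x'\le(2-\La^{-1}+\delta)\hat x .
\]
Both coefficients have modulus less than $\La$, while $w_1'=\La w_1$. This is (II).

\smallskip
By Step 2, it remains to show that the event
\[
\mathcal E=\Bigl\{\frac{\|w^j\|_\infty}{\|w^j\|+|x_j|}\to0\Bigr\}
\]
has probability zero. The \emph{drift} of a function $V$ of the state is $\E^*V(w',x')-V(w,x)$. We use the following consequence of the supermartingale convergence theorem, obtained by stopping. If $V\ge0$, then almost surely on the event that its drift is eventually nonpositive, $V$ converges along the jumps and its drifts are summable. In particular, the drift cannot stay below a negative constant from some jump on.

\smallskip
\emph{Step 3. $\P(\mathcal E)=0$ if $a<1$.}

Choose $b\in(a,1)$ and let $V=\log(\|w\|_b/\|w\|_1)\ge0$. On $\mathcal E$, \eqref{state} gives $\|w\|_\infty/\|w\|_1\to0$, and hence $\|w\|/\|w\|_1\to0$. By Chebyshev's inequality, $p\to1$ and $\E^*\log(\|w'\|_1/\|w\|_1)\to\log r$. By Jensen's inequality, $\E^*\log(\|w'\|_b/\|w\|_b)\le b^{-1}\log(r_b/p)$. Since $r_b^{1/b}<r$, the drift of $V$ is eventually below a negative constant on $\mathcal E$.

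\smallskip
\emph{Step 4. $\P(\mathcal E)=0$ if $a\ge1$.}

Now $r\le1$, so $x_j$ is nondecreasing. We first show that $\|w^j\|\to\infty$ almost surely on $\mathcal E$.

By Harris' inequality and induction, $w^j$ stochastically dominates the sequence obtained by multiplying each initial weight by $j$ independent copies of $X$. Since $r_a=1$, that sequence is again a Poisson process with the initial intensity. Thus $\P(\|w^j\|_\infty\le\delta)\le\P(\|w^0\|_\infty\le\delta)$ for all $j$ and $\delta$. By Fatou's lemma, $\limsup_j\|w^j\|>0$ almost surely.

By Lemma \ref{cond}(d), $r_2>1$ and $\|w'\|\ge\|w\|/\La$, there are $\eps>0$ and $\zeta<1$ such that
\begin{equation}\label{grow}
\E^*\bigl[\|w\|/\|w'\|\bigr]\le\zeta\qquad\text{whenever }\min(p,\|w\|_\infty/\|w\|)\le\eps .
\end{equation}
Fix $\delta>0$. On $\mathcal E$, the minimum in \eqref{grow} tends to zero along the jumps with $\|w^j\|\ge\delta$. Indeed, along a subsequence of them on which $\|w^j\|_\infty/\|w^j\|$ is bounded below, $|x_j|/\|w^j\|\to\infty$. Since $x_j\ge x_0$, this means $x_j/\|w^j\|\to+\infty$, and so $p\to0$.

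Hence, on $\mathcal E$, the drift of $V=\min(1/\delta,1/\|w\|)$ is eventually at most $-(1-\zeta)V\,\ind\{\|w\|\ge\delta\}$. So $V$ converges, and its limit is zero if $\|w^j\|\ge\delta$ infinitely often. Almost surely this happens for some rational $\delta>0$. We conclude that, almost surely on $\mathcal E$,
\begin{equation}\label{onE}
\|w^j\|\to\infty,\qquad \liminf_j\frac{x_j}{\|w^j\|}\ge0,\qquad \min\Bigl(p,\frac{\|w^j\|_\infty}{\|w^j\|}\Bigr)\to0 .
\end{equation}

We now derive a contradiction by showing that $\|w\|$ would outgrow the larger norm $\|w\|_b$, where $b\in(a,2)$ is fixed. Put $s=x_+/\|w\|$. At a jump, $x'_+\le x_++(Y-x_+)_+$. Moreover $\E^*(Y-x_+)_+\le C\|w\|$. For $x\ge0$ this follows from $p\le1-c$ and Lemma \ref{cond}(b), and for $x<0$ it follows from $p\ge c$. By \eqref{grow}, \eqref{onE} and Lemma \ref{cond}(d), we therefore have on $\mathcal E$, for large $j$,
\begin{equation}\label{drifts}
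\E^*s'\le\zeta s+C_1,\qquad \E^*\log\frac{\|w'\|}{\|w\|}\ge\frac12\log r_2-o(1).
\end{equation}
Fix $S$. Along the jumps with $s\le S$, the ratio $|x|/\|w\|$ is bounded, so $\|w\|_\infty/\|w\|\to0$ on $\mathcal E$. By the Berry--Esseen theorem, $p$ is then bounded below, and prescribing a single $X_\mu$ changes the acceptance probability by $o(1)$, uniformly in $\mu$. Hence $\sup_\mu|\P^*(X_\mu=\La)-q|\to0$. Along these jumps Jensen's inequality gives
\begin{equation}\label{bnorm}
\E^*\log\frac{\|w'\|_b}{\|w\|_b}\le\frac1b\log r_b+o(1).
\end{equation}
Define $\eta>0$ by $3\eta=\frac12\log r_2-\frac1b\log r_b$, and let
\[
V=\log\frac{\|w\|_b}{\|w\|}+\frac\eta{C_1}\,s\ \ge0 .
\]
When $s\le S$, \eqref{drifts} and \eqref{bnorm} bound the drift of $V$ by $-2\eta+o(1)$. When $s>S$, it is at most $2\log\La+\eta-(1-\zeta)\eta S/C_1$. For large $S$ the drift is thus eventually at most $-\eta$ on $\mathcal E$. Hence $\P(\mathcal E)=0$.
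\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Part (2) follows from Proposition \ref{freeze}. Indeed, since $\alpha<\log2$, with probability tending to one no pattern lies within distance $cN$ of the input.

For part (1), let $k$ be the smallest integer with $M\beta(k)\ge1$. Then $k/N\to q$ and $M\beta(k)$ is bounded. It suffices to prove the assertions along subsequences on which $M\beta(k)$ has a limit $c_0$. Define the \emph{level} $n_\mu=d(\one,\xi^\mu)-k$, and put
\[
w_\mu=\La^{-n_\mu},\qquad X_{\mu,t}=\La^{-\xi_t^\mu},\qquad X_{\mu,B}=\prod_{t\in B}X_{\mu,t}.
\]
Fix $t_1$. For $B\subset\{1,\dots,t_1\}$, let $\one^B$ be $\one$ with the neurons in $B$ flipped. Then
\[
\Delta_N(B):=\La^k\bigl(Z(\one^B)-Z(\one)\bigr)=\sum_\mu w_\mu(X_{\mu,B}-1).
\]
These numbers determine the first $t_1$ updates. We compute their limit.

We have $M\beta(k+n)\to c_0\La^{an}$, and \eqref{logc} controls the tails. So for fixed $L$, the patterns of level at most $L$, marked by $(X_{\mu,t})_{t\le t_1}$, converge in law to the Poisson process of Proposition \ref{capture} restricted to $n\le L$, marked by independent copies of $X$.

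The remaining patterns contribute to $\Delta_N(B)$ a sum whose variance, by \eqref{logc}, has upper limit at most $C(t_1)\sum_{n>L}\La^{(a-2)n}$. This tends to zero as $L\to\infty$. To find the mean of this sum, note that flipping the coordinates of $\xi^\mu$ in $B$ exchanges $w_\mu$ and $w_\mu X_{\mu,B}$. So the mean equals
\[
M\,\E\Bigl[w_1\bigl(\ind\{w_1X_{1,B}<\La^{-L}\}-\ind\{w_1<\La^{-L}\}\bigr)\Bigr],
\]
which involves only the levels within $|B|$ of $L$. Put $\nu=\La^{a-1}$. For $|B|=1$ the mean converges to $c_1\nu^L$, where
\[
c_1=c_0(1-q-q\nu)=c_0(1-q)(1-\La^{-1})>0 .
\]
For general $B$ we add its elements one at a time and use $\E X^{a-1}=r$. The limit is then $c_1\nu^L\,G_{|B|}$, where $G_m=1+r+\dots+r^{m-1}$ and $G_0=0$.

For the limiting Poisson process, define
\[
x_0=\lim_{L\to\infty}\Bigl((1-r)\sum_{n_\mu\le L}w_\mu-c_1\nu^L\Bigr).
\]
The increments in $L$ are independent and have summable variances. They are centered because $c_1(1-1/\nu)=c_0(1-r)$. So the limit exists almost surely. It equals $(1-r)\|w\|_1$ for $a<1$ and $-c_1$ for $a=1$, while $\|w\|_1=\infty$ for $a>1$. Thus $(w,x_0)$ is a state.

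Let $N\to\infty$ and then $L\to\infty$, and use $1-r^m=(1-r)G_m$. Jointly with the marked points, $(\Delta_N(B))_B$ converges in law to
\[
\Delta(B)=\sum_\mu w_\mu\bigl(X_{\mu,B}-r^{|B|}\bigr)-G_{|B|}\,x_0 .
\]
With $x(B)=x_0+(1-r)\Delta(B)$, a direct computation gives, for $t\notin B$,
\[
\Delta(B\cup\{t\})-\Delta(B)=\sum_\mu w_\mu X_{\mu,B}(X_{\mu,t}-r)-x(B).
\]
So the first $t_1$ updates for $\Delta$ are exactly the first $t_1$ trials of the particle system, whose state after the flips in $B$ is $((w_\mu X_{\mu,B})_\mu,x(B))$. Ties have probability zero, so the first $t_1$ decisions of the network converge in law too. Finally, ``trial $t$ is accepted if and only if $X_{\mu,t}=\La$'' means that neuron $t$ is set to $\xi_t^\mu$.

Let $\eps>0$. By Proposition \ref{capture} there are $L$ and $t_0$ such that, with probability at least $1-\eps$, the particle system follows a particle with $|n_\mu|\le L$ in all trials after $t_0$. Hence for every fixed $t_1\ge t_0$, with probability at least $1-\eps-o(1)$, there is a pattern with $|n_\mu|\le L$ such that the network sets neuron $t$ to $\xi_t^\mu$ for all $t_0<t\le t_1$.

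Apply Lemma \ref{track} to each pattern $\mu$, conditionally on $n_\mu=n$, with radius $k+n$. Since $q>\varrho_c$, the ratio $M/M_*$ in that lemma is $M\beta(k+n)$. The probability that $\mathcal F\setminus\mathcal G$ occurs for some pattern with $|n_\mu|\le L$ is therefore at most
\[
\sum_{|n|\le L}\bigl(M\beta(k+n)\bigr)^2C(t_0)e^{-ct_1}\le C(L,t_0)e^{-ct_1}.
\]
Choose $t_1$ to make this at most $\eps$. With probability at least $1-2\eps-o(1)$, two sweeps then lead to a pattern that is a fixed point and has level in $[-L,L]$. Since $\eps$ is arbitrary and $\min_\mu n_\mu$ is tight, part (1) follows.

The last assertion of the theorem follows by taking $\s$ uniform.
\end{proof}

\begin{proof}[Proof of Proposition \ref{traps}]
Here $1<a<2$, so $r<1$. Let $k$ now be the smallest integer with $M\beta(k)\ge\log N$. Then $k/N\to q$ and $M\,\P(D\le k)\le C\log N$. Let $m=\lceil A\log N\rceil$. Let $\mathcal A$ be the event that exactly $m$ patterns are at distance $k$ from $\one$ and none is closer. Then
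\[
\P(\mathcal A)=\binom Mm\beta(k)^m\,\P(D>k)^{M-m}\ge N^{-C(A)} .
\]
Given $\mathcal A$ and the indices of these $m$ patterns, $\La^k\nabla_iZ(\one)$ is a sum of independent terms bounded by $\La$. Each of the $m$ nearest patterns contributes a mean of $r-1+o(1)$. The other terms have total variance $O(\log N)$, by \eqref{logc}. Their total mean is also $O(\log N)$, because flipping coordinate $i$ cancels all contributions except those from distance $k+1$. These two bounds do not depend on $A$. For large $A$, Bernstein's inequality therefore gives
\[
\P\bigl(\La^k\nabla_iZ(\one)>-1\mid\mathcal A\bigr)\le e^{-cm}\le\frac1{2N}.
\]
Consequently the random variable
\[
\Phi=2^{-N}\sum_\tau\min\Bigl(1,\ \min_i\bigl(-\La^k\nabla_iZ(\tau)\bigr)_+\Bigr)
\]
satisfies $\E\Phi\ge N^{-C}$. It is a lower bound for the fraction of configurations that are fixed points.

Replacing one pattern changes $\Phi$ by at most $2\La^{k+1}\E\La^{-D}$. With $y=1-2q$, the Efron--Stein inequality gives
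\[
\operatorname{Var}\Phi\le\exp\bigl(N(I(y)-2\lambda y+2\log\cosh\lambda)+o(N)\bigr).
\]
The coefficient of $N$ is convex in $y$. It equals $-I(\tanh\lambda)<0$ at $y=\tanh\lambda$, and $2\log\cosh\lambda-\log\cosh2\lambda<0$ at $y=\tanh2\lambda$. Our $y$ lies between these values, so the variance is exponentially small. By Chebyshev's inequality there are at least $2^N/(2N^C)$ fixed points with probability tending to one. At most $M$ of them are patterns, and $\alpha<\log2$.
\end{proof}

\end{document}
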